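\documentclass[aps,11pt,twoside,notitlepage]{revtex4-2}

\usepackage{amsmath,amsfonts,amssymb,enumerate,booktabs}
\usepackage[mathscr]{eucal}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\cM}{\mathscr{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ic}{I^{\mathrm{c}}}
\newcommand{\Ip}{I^{\mathrm{p}}}
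\newcommand{\Cp}{C_{\mathrm{p}}}
\newcommand{\Erc}{E_{\mathrm{rc}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Rc}{R_{\mathrm{critical}}}

\begin{document}

\title{Non-convex reliability functions and unattained capacities\\ in quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Above the critical rate, the reliability function of a classical or classical-quantum channel is a Legendre transform of R\'enyi capacities. For quantum communication, Berta, Cheng and Yao proved the corresponding achievability bound in terms of the regularized Petz--R\'enyi coherent information, and left the converse open. We show that a matching converse does not hold in general. There is a finite-dimensional channel of quantum capacity one, with arbitrarily small critical rate, whose reliability function exceeds their bound at all rates between a small threshold and the capacity, by a factor that diverges at the capacity.

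The construction has three further consequences. (i) With rates measured in units of the capacity, every non-negative non-increasing function is, at its continuity points, a limit of quantum reliability functions. Up to a rescaling of the exponent, degradable channels suffice. (ii) There is a finite-dimensional channel whose quantum and private capacities are not attained by the coherent or private information at any finite blocklength. (iii) The Petz--R\'enyi bound is not tight for one-way entanglement distillation either. We also prove a weaker Petz--R\'enyi converse that holds for every finite-dimensional channel, with a prefactor that is optimal within a factor of two.
\end{abstract}

\maketitle


\section{Introduction}

The reliability function $E(\cN,r)$ of a channel $\cN$ is the best exponential rate at which the error can decay when information is sent at rate $r$. For a classical memoryless channel, the random coding bound and the sphere-packing bound agree above a critical rate~\cite{SGB67}. The same is true for classical-quantum channels~\cite{Dalai13,Renes25,LiYang25}. In both cases the answer is a Legendre transform of R\'enyi capacities. It is therefore convex, and it falls to zero at the capacity with finite slope.

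Berta, Cheng and Yao~\cite{BCY26} obtained one half of such a theorem for the transmission of quantum information. From a decoupling theorem in relative entropy they deduced that, with errors measured in purified distance,
\begin{equation}
\label{eq:introrc}
E(\cN,r)\geq \Erc(\cN,r):=\frac12\sup_{0<s<1}s\Big(I^\infty_{\frac1{1+s}}(\cN)-r\Big),
\end{equation}
where $I^\infty_\alpha$ is the regularized Petz--R\'enyi coherent information. The natural candidate for the other half is the sphere-packing expression $\Esp(\cN,r)$, in which the supremum runs over all $s>0$. They proved that Eq.~\eqref{eq:introrc} is tight at high rates for covariant generalized dephasing channels, and posed the search for matching converse bounds as an open problem. Since $I^\infty_\alpha$ is already optimized over inputs entangled across any number of channel uses, superadditivity is not in itself an obstacle to such a converse.

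We show that the converse nevertheless fails, and that no other choice of R\'enyi quantity can repair it. For every $\epsilon\in(0,\frac14]$ we construct a finite-dimensional channel with quantum capacity $Q(\cN)=1$ such that
\begin{equation}
\label{eq:introgap}
\Erc(\cN,r)=\Esp(\cN,r)\leq\frac{\epsilon}{1-\epsilon}\,(1-r)<\epsilon(1-\epsilon)(1-r)^{\epsilon}\leq E(\cN,r)\leq\epsilon
\end{equation}
for all $r\in[3\epsilon,1)$. For small $\epsilon$, the true exponent stays almost constant until the rate is very close to the capacity, whereas the Petz--R\'enyi bound falls at least linearly. In particular, $E(\cN,\cdot)$ is not convex on any neighbourhood of the capacity.

This is the one-step case of our main result, Theorem~\ref{thm:main}, which approximates an arbitrary descending staircase by a reliability function. It follows that for every non-increasing $f:(0,1)\to[0,\infty]$ there are finite-dimensional channels $\cN^{(a)}$ with
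\begin{equation}
\lim_{a\to\infty}E\big(\cN^{(a)},\lambda Q(\cN^{(a)})\big)=f(\lambda)
\end{equation}
at every continuity point $\lambda$ of $f$, while the critical rates are a vanishing fraction of the capacities. If the exponent may be rescaled, the channels can be chosen degradable.

The channel in Eq.~\eqref{eq:introgap} also answers a question about the capacity formulas themselves. Its coherent information $\Ic$, private information $\Ip$ and private capacity $\Cp$ satisfy
\begin{equation}
\label{eq:introunatt}
\tfrac1n\Ic(\cN^{\ox n})\leq\tfrac1n\Ip(\cN^{\ox n})<Q(\cN)=\Cp(\cN)\qquad\text{for every }n.
\end{equation}
Thus, even for one fixed finite-dimensional channel, the regularization need not terminate. Table~\ref{table:main} lists our results.

The mechanism is as follows. Each use of the channel encrypts one qubit with a key produced by a random measurement. It also contains a side channel of zero capacity, which is switched on or off at random. If all side channels in a block are off, almost nothing can be sent. We give a code in which the side channels that are on reveal nearly all the keys of the block, even if only a small fraction of them are on. The rate that a block supports is then nearly a step function of that fraction. A Legendre transform sees only the convex envelope of the resulting exponent. The delicate point is to recover all but a \emph{vanishing} fraction of the keys with side channels of \emph{fixed} size. This is what determines the capacity exactly, and it is needed both for Eq.~\eqref{eq:introunatt} and for Eq.~\eqref{eq:introgap} near $r=1$.\\

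\begin{table}[t!]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
\textbf{Setting} & \textbf{Result} & \textbf{Statement}\\
\midrule
Every channel & $E(r)\leq\frac{2r}{r-r'}\Esp(r')$ for $0<r'<r$ & Theorem~\ref{thm:general}\\
One fixed channel & $E(r)/\Esp(r)\to\infty$ as $r\uparrow Q$ & Theorem~\ref{thm:gap}\\
The same channel & $Q$ and $\Cp$ attained at no blocklength & Corollary~\ref{cor:unattained}\\
Its Choi state & Same gap for one-way distillation & Theorem~\ref{thm:distill}\\
Sequences of channels & Any non-increasing limit shape & Theorem~\ref{thm:shape}\\
Sequences of degradable channels & The same, after rescaling the exponent & Theorem~\ref{thm:shape}\\
\bottomrule
\end{tabular}
\caption{Overview of the results. All channels are finite-dimensional. The quantities $E$ and $\Esp$ are defined in Section~\ref{sec:tasks}.}
\label{table:main}
\end{table}

\emph{Relation to previous work.} Achievable exponents for quantum communication go back to Hamada~\cite{Hamada02} and Barg~\cite{Barg02}. The bound in Eq.~\eqref{eq:introrc} is from~\cite{BCY26}, and Cheng~\cite{Cheng26} derived a bound of the same form from state discrimination. Exact high-rate exponents are known for covariant generalized dephasing channels~\cite{BCY26} and for erasure channels of prime dimension~\cite{MaoFang26}. These channels are degradable and their high-rate exponents are convex. Our results show that degradability alone does not explain this.

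Cubitt \emph{et al.}~\cite{Cubitt15} and Elkouss and Strelchuk~\cite{ES15} showed that no blocklength suffices for all channels in the formulas for $Q$ and $\Cp$. In those results the channel depends on the blocklength. Iyer \emph{et al.}~\cite{Iyer26} recently found an infinite-dimensional channel whose quantum capacity is not attained at any blocklength, and stated the finite-dimensional case as open. Eq.~\eqref{eq:introunatt} settles that case. For the analogous question about channel relative entropy, see~\cite{XuFang26}.

Several ingredients of the construction are known. Noise controlled by a measurement in a random basis appears in retrocorrectable channels~\cite{BDSS06} and rocket channels~\cite{SS09}. Activating such a channel with a symmetric side channel~\cite{SSW08} is the idea behind superactivation~\cite{SY08}. Our converse combines a collision argument used in the study of locking~\cite{BW07} with the entropy argument for random access codes~\cite{Nayak99}. Our code reads parities from GHZ states, as in secret sharing~\cite{HBB99}, and joins these states by entanglement swapping~\cite{BVK98}, in a way that resembles the garden-hose model~\cite{BFSS13}. The resulting classical code is of repeat-accumulate type~\cite{DJM98}, and we analyse it through peeling and stopping sets~\cite{Luby01,Di02}. What is new is the use of these tools to make an unreliable side channel of fixed size asymptotically as useful as a reliable one.\\

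\emph{Outline.} Section~\ref{sec:prelim} fixes notation and defines the exponents. Section~\ref{sec:main} constructs the channels and proves the main theorem. Section~\ref{sec:comm} draws the consequences for quantum communication, and Section~\ref{sec:distill} those for entanglement distillation. Section~\ref{sec:concl} lists what remains open. The appendix contains the auxiliary lemmas, including the combinatorial part of the code.


\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite-dimensional, and $\log$ is the binary logarithm. We write $[n]=\{1,\dots,n\}$ and denote the binary entropy by $h$. The maximally entangled state is $\Phi$. The purified distance between a state $\rho$ and a pure state $\phi$ is $\sqrt{1-\tr\rho\phi}$.

A channel $\cN_{\sy A\to\sy B}$ has a Stinespring isometry $\sy A\to\sy{BE}$, and tracing out $\sy B$ gives the complementary channel $\widehat\cN_{\sy A\to\sy E}$. It is \emph{degradable} if $\widehat\cN=\mathscr D\circ\cN$ for some channel $\mathscr D$. Given channels $\cM_z$ with a common input and a probability vector $(p_z)$, the \emph{flagged mixture} $\bigoplus_zp_z\cM_z$ draws $z$, applies $\cM_z$ and reveals $z$ to the receiver. Its complementary channel is $\bigoplus_zp_z\widehat\cM_z$.

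\subsection{Information measures}

We use $D(\cdot\|\cdot)$, $H(\cdot|\cdot)$ and $I(\cdot:\cdot)$ for the relative entropy, conditional entropy and mutual information. The coherent information is $I(\sy R\rangle\sy B)_\rho=D(\rho_{\sy{RB}}\|I_{\sy R}\ox\rho_{\sy B})$. For $\alpha\in(0,1)$, the Petz--R\'enyi divergence~\cite{Petz86} and the associated coherent information are
\begin{equation}
D_\alpha(\rho\|\sigma)=\frac{1}{\alpha-1}\log\tr\rho^\alpha\sigma^{1-\alpha},\qquad
I_\alpha(\sy R\rangle\sy B)_\rho=\min_{\tau_{\sy B}}D_\alpha(\rho_{\sy{RB}}\|I_{\sy R}\ox\tau_{\sy B}),
\end{equation}
where the minimum is over states. Maximizing $I(\sy R\rangle\sy B)$ and $I_\alpha(\sy R\rangle\sy B)$ over the outputs $\cN(\phi_{\sy{RA}})$ of pure inputs gives $\Ic(\cN)$ and $\Ic_\alpha(\cN)$. The private information $\Ip(\cN)$ is the supremum of $I(\sy U:\sy B)-I(\sy U:\sy E)$ over input ensembles with classical label $\sy U$. One has $\Ic\leq\Ip$, and the quantum and private capacities are~\cite{Devetak05,CWY04}
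\begin{equation}
Q(\cN)=\sup_n\tfrac1n\Ic(\cN^{\ox n}),\qquad \Cp(\cN)=\sup_n\tfrac1n\Ip(\cN^{\ox n}).
\end{equation}
For degradable channels $Q=\Ic$~\cite{DS05}. We set $I_\alpha^\infty(\cN):=\sup_n\frac1n\Ic_\alpha(\cN^{\ox n})$, which equals the corresponding limit by superadditivity.

\begin{proposition}
\label{prop:facts}
Let $s>0$ and $\alpha=\frac1{1+s}$. The following standard facts hold.
\begin{enumerate}[(i)]
\item Data processing and order~\cite{Petz86}: $D$ and $D_\alpha$ do not increase under channels, and $I_\alpha(\sy R\rangle\sy B)\leq I(\sy R\rangle\sy B)$, with equality in the limit $\alpha\to1$.
\item Flagged states: if $\rho_{\sy{RB}}=\bigoplus_zp_z\rho^z$ with the flag $z$ contained in $\sy B$, then
\begin{equation}
2^{-sI_\alpha(\sy R\rangle\sy B)_\rho}=\sum_zp_z\,2^{-sI_\alpha(\sy R\rangle\sy B)_{\rho^z}}.
\end{equation}
This follows from the Sibson identity $2^{-sI_\alpha(\sy R\rangle\sy B)_\rho}=\tr\big[(\tr_{\sy R}\rho^\alpha)^{1/\alpha}\big]$~\cite{SW13}.
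\item Flagged channels: $\Ip(\bigoplus_zp_z\cM_z)\leq\sum_zp_z\Ip(\cM_z)$, because both mutual informations are averages over $z$.
\item Weak monotonicity~\cite{LR73}: $H(\sy D|\sy F)+H(\sy D|\sy F')\geq0$ for every state on $\sy{DFF}'$.
\end{enumerate}
\end{proposition}

\subsection{Error exponents}
\label{sec:tasks}

A \emph{subspace transmission} protocol of dimension $d$ consists of an encoder and a decoder. Its error is the largest purified distance between input and output, over all pure states of a $d$-dimensional system and a reference. An \emph{entanglement generation} protocol consists of a pure state $\Psi_{\sy{RA}}$ with $|\sy R|=d$ and a decoder $\mathscr D$. Its error is the purified distance between $\mathscr D\circ\cN(\Psi)$ and $\Phi$.

Ref.~\cite{BCY26} also considers entanglement transmission, and the versions of all three tasks with free forward classical communication. The two tasks above are the extreme ones. A subspace transmission protocol solves each of the six tasks with no larger error. Conversely, a protocol for any of them, applied to half of $\Phi$ if it takes an input, produces a convex combination of states $\mathscr D\circ\cN(\Psi)$. Since the overlap with $\Phi$ is linear, one of these is an entanglement generation protocol with no larger error. We prove achievability for subspace transmission and converses for entanglement generation, so \emph{our bounds hold for all six tasks}, and we omit the task from the notation.

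Let $\varepsilon_n(\cN,r)$ be the optimal error for $\cN^{\ox n}$ and $d=\lceil2^{nr}\rceil$. The reliability function and the sphere-packing expression are
\begin{equation}
E(\cN,r):=\liminf_{n\to\infty}\frac{-1}{n}\log\varepsilon_n(\cN,r),\qquad
\Esp(\cN,r):=\frac12\sup_{s>0}s\Big(I^\infty_{\frac1{1+s}}(\cN)-r\Big).
\end{equation}
The function $\Erc$ was defined in Eq.~\eqref{eq:introrc}. Both $\Erc$ and $\Esp$ are convex in $r$, positive for $r<Q(\cN)$ and zero for $r\geq Q(\cN)$. The critical rate $\Rc(\cN)$ is the infimum of all $r_0\geq0$ such that they agree on $[r_0,\infty)$. By Lemma~\ref{lem:test}, $E(\cN,r)=0$ for $r>Q(\cN)$.


\section{Channels with prescribed reliability}
\label{sec:main}

\subsection{The construction}

Fix $L,t\in\mathbb N$, and let $G=\mathbb F_2^{2t}$ and $q=|G|=4^t$. A \emph{register} is a system of $2t$ qubits, with basis $\{\ket u\}_{u\in G}$. Each function $\theta:G\to\{\pm1,\pm\mathrm i\}$ defines an orthonormal basis
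\begin{equation}
\ket{\theta,x}:=\frac1{\sqrt q}\sum_{u\in G}\theta(u)(-1)^{x\cdot u}\ket u,\qquad x\in G.
\end{equation}
The choice $\theta\equiv1$ gives the Hadamard basis. The Bell basis of two registers consists of the vectors $q^{-1/2}\sum_u(-1)^{y\cdot u}\ket u\ket{u+v}$ with $v,y\in G$. To \emph{announce} a value means to give it to the receiver in a classical system.

\begin{definition}
\label{def:cell}
An $(L,t)$-cell takes as input a data qubit and registers $\sy C_{kc},\sy S_{kc},\sy T_{kc}$ for $k\in[L]$ and $c\in\{0,1\}$. It has two modes, on and off, and acts in two steps.
\begin{enumerate}[1.]
\item Encryption. Each $\sy C_{kc}$ is measured in the basis given by an independent, uniformly random $\theta_{kc}$, with outcome $x_{kc}$. The outcome $x:=x_{10}$ is the secret of the cell. It is viewed as $t$ pairs of bits indexed by $\ZZ_t$. An index $m\in\ZZ_t$ is drawn uniformly, and the Pauli operator labelled by the $m$-th pair is applied to the data qubit. The data qubit is output. The index $m$, all $\theta_{kc}$ and all sums $x_{kc}+x$ are announced.
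\item Side channel. If the cell is off, each pair $\sy S_{kc}\sy T_{kc}$ is measured in the Bell basis, and the outcomes are announced. If the cell is on, each $\sy T_{kc}$ is measured in the Hadamard basis and a fair coin $c^*$ is tossed. The registers $\sy S_{kc^*}$, $k\in[L]$, are output and the other $\sy S$-registers are discarded. The outcomes, the coin and the secret $x$ are announced.
\end{enumerate}
\end{definition}

Given $a,L\in\mathbb N$ and $\epsilon\in(0,1)$, define $t_1,\dots,t_a$ recursively by
\begin{equation}
\label{eq:t}
t_j:=\Big\lceil\frac{2a}{\epsilon}\Big(2L+a+2L\sum_{j'<j}t_{j'}\Big)\Big\rceil.
\end{equation}
For $z\in\{0,\dots,a\}$, let $\cN_z$ be the tensor product of $a$ cells. The cell at \emph{level} $j\in[a]$ is an $(L,t_j)$-cell, and it is on if and only if $j\leq z$. Finally, given $b\in\mathbb N$ and real numbers $e_1\geq\dots\geq e_a>0$, set
\begin{equation}
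\label{eq:channel}
\cN:=\bigoplus_{z=0}^ap_z\,\cN_z^{\ox b},\qquad\text{where}\quad p_0+\dots+p_{j-1}=2^{-2e_j}\ \text{ for }j\in[a].
\end{equation}
Thus the cells at level $j$ are off with probability $2^{-2e_j}$. The parameter $b$ only stretches the rate axis. The case $a=b=1$, a single cell with a random mode, contains all the main ideas.

\subsection{Achievability bound}

Consider a row of $n$ cells with the same parameters $(L,t)$, indexed by the cycle $\ZZ_n$. We mark the registers and outcomes of cell $i$ with a superscript $i$. Let $O\subseteq\ZZ_n$ be the set of cells that are on. Bob knows $O$, but Alice does not. If $O$ is non-empty, it partitions the cycle into $|O|$ \emph{arcs} $\{g_0+1,\dots,g_1\}$, where $g_0$ and $g_1$ are cyclically consecutive elements of $O$. If $|O|=1$, the only arc is the whole cycle.

Fix maps $\pi_1,\dots,\pi_L:\ZZ_n\to\ZZ_n$. For each $k\in[L]$, $c\in\{0,1\}$ and $g\in\ZZ_n$, Alice prepares a GHZ state $q^{-1/2}\sum_u\ket u\ket u\cdots\ket u$ on the registers
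\begin{equation}
\label{eq:ghz}
\sy T^{g-1}_{kc},\qquad \sy S^g_{kc},\qquad\text{and}\qquad \sy C^i_{kc}\ \text{ for all $i$ with }\pi_k(i)=g.
\end{equation}
Every register belongs to exactly one of these states, and the data qubits are not involved. The cells that are off merge neighbouring GHZ states. As a result, one register suffices to carry a parity of arbitrarily many secrets.

\begin{lemma}
\label{lem:parity}
Suppose that $O\neq\emptyset$ and that Alice prepares the states in Eq.~\eqref{eq:ghz}. Then, without acting on the data qubits, Bob can determine all the sums
\begin{equation}
\label{eq:parities}
\sum_{i:\,\pi_k(i)\in J}x^i,\qquad k\in[L],\quad J\text{ an arc of }O.
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$, $c$ and an arc $J=\{g_0+1,\dots,g_1\}$. The product of the GHZ states with $g\in J$ is a uniform superposition over their labels $(u_g)_{g\in J}$. The cells measure all registers of these states except $\sy S^{g_1}_{kc}$. Conditioned on the outcomes, the measurements have the following effects.
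\begin{itemize}
\item Cell $g_0$ measures $\sy T^{g_0}_{kc}$ in the Hadamard basis. The outcome $y$ contributes the phase $(-1)^{y\cdot u_{g_0+1}}$.
\item Each cell $g\in J\setminus\{g_1\}$ is off. Its Bell outcome $(v_g,y_g)$ imposes $u_{g+1}=u_g+v_g$ and contributes the phase $(-1)^{y_g\cdot u_g}$.
\item For each $i$ with $\pi_k(i)=g\in J$, the measurement of $\sy C^i_{kc}$ contributes the phase $\overline{\theta^i_{kc}(u_g)}\,(-1)^{x^i_{kc}\cdot u_g}$.
\end{itemize}
Put $u=u_{g_1}$. Each $u_g$ equals $u$ plus a sum of announced outcomes. Up to a scalar, $\sy S^{g_1}_{kc}$ is therefore left in the state
\begin{equation}
\sum_{u\in G}\chi(u)(-1)^{\bar x\cdot u}\ket u,\qquad \bar x:=\sum_{i:\,\pi_k(i)\in J}x^i_{kc},
\end{equation}
where $\chi$ has modulus one and is determined by the announcements. This holds for both values of $c$. Since cell $g_1$ is on, Bob receives $\sy S^{g_1}_{kc}$ for one known value of $c$. He removes the phase $\chi$ and measures in the Hadamard basis, which gives $\bar x$. Adding the announced sums $x^i_{kc}+x^i$ gives the sum in Eq.~\eqref{eq:parities}. Different pairs $(k,J)$ use different registers, so he obtains all these sums.
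\end{proof}

Call $\Gamma\subseteq\ZZ_n$ a \emph{stopping set} for $O$ if there is no pair $(k,J)$ such that exactly one $i\in\Gamma$ satisfies $\pi_k(i)\in J$. If the set of cells with unknown secrets is not a stopping set, one of the sums in Eq.~\eqref{eq:parities} reveals a further secret. By iterating, Bob learns all secrets outside a stopping set that he knows. Lemma~\ref{lem:maps} provides maps for which a stopping set forces long runs of cells that are off. This leads to the following code. It is essential that $L$ does not depend on the rate loss $\xi$.

\begin{proposition}
\label{prop:ach}
Let $a\in\mathbb N$, $\epsilon\in(0,1)$ and $e_*>0$. There is an integer $L=L(a,\epsilon,e_*)$ with the following property. Let $t\in\mathbb N$, $e\geq e_*$ and $\xi\in(0,1]$, and suppose that $n$ cells with parameters $(L,t)$ are off independently with probability $2^{-2e}$. For all sufficiently large $n$, there is a code for at least $n(1-\xi/a)$ qubits that implements the identity channel exactly, except for a family of sets $O$ of total probability at most
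\begin{equation}
\label{eq:ach}
(2n+1)\,2^{-2n(1-\epsilon)\xi^\epsilon e}.
\end{equation}
\end{proposition}
\begin{proof}
Put $\kappa=\epsilon/4$. Choose $\eta\in(0,\frac12)$ and $\delta_0>0$ so small that
\begin{equation}
\label{eq:params}
\eta+\frac{h(\eta)}{2e_*}\leq\epsilon,\qquad
\delta_0^\kappa\leq\min\Big\{\frac1{48^2},\frac1{10a}\Big\},\qquad
\frac{h(\beta)}{e_*}+2\beta\leq\beta^\kappa\ \text{ for }0<\beta\leq\delta_0.
\end{equation}
Take $L$ and the maps $\pi_k$ from Lemma~\ref{lem:maps}. Then $L$ depends only on $a$, $\epsilon$ and $e_*$.

Let $\delta:=\min\{\delta_0,(\xi/(5a))^2\}$. We have $2h(\delta)\leq4\sqrt\delta<\xi/a$. For large $n$, Lemma~\ref{lem:gv} therefore gives a quantum code of length $n$, with at least $n(1-\xi/a)$ logical qubits, that corrects arbitrary errors on any known set of fewer than $\delta n$ qubits. Alice encodes her message into the data qubits with this code and prepares the states in Eq.~\eqref{eq:ghz}. Conditioned on all outcomes, each data qubit undergoes a Pauli operator. Bob undoes it wherever he has learned the secret, and then corrects the remaining positions. The transmission is perfect unless one of the following two events occurs.

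The first event is $|O|<\eta n$. By the first condition in Eq.~\eqref{eq:params}, its probability is at most
\begin{equation}
\label{eq:first}
2^{nh(\eta)}\,2^{-2e(1-\eta)n}\leq2^{-2n(1-\epsilon)e}.
\end{equation}

The second event is that $|O|\geq\eta n$ and there is a stopping set of size $w\geq\delta n$. By Lemma~\ref{lem:maps}, $w<\delta_0n$. The event is thus empty unless $\delta=(\xi/(5a))^2<\delta_0$, which we now assume. Fix $w$ and put $\beta=w/n$. By the same lemma, there is a family of at most $w/2$ arcs of total length greater than $\beta^\kappa n$. Removing the last element of each arc leaves a set of at least $(\beta^\kappa-\beta)n$ cells that are all off. This set is a union of at most $w/2$ cyclic intervals. It is determined by its at most $w$ boundary edges on the cycle and by whether it contains $0$, so there are at most $2\cdot2^{nh(\beta)}$ such sets. By the third condition in Eq.~\eqref{eq:params}, the probability for this $w$ is at most
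\begin{equation}
2\cdot2^{nh(\beta)-2en(\beta^\kappa-\beta)}\leq2\cdot2^{-ne\beta^\kappa}\leq2\cdot2^{-ne\delta^\kappa}.
\end{equation}
The second condition gives
\begin{equation}
\xi^\epsilon=(5a)^\epsilon\delta^{2\kappa}\leq5a\,\delta_0^\kappa\,\delta^\kappa\leq\tfrac12\delta^\kappa .
\end{equation}
Summing over $w$, the second event has probability at most $2n\,2^{-2n\xi^\epsilon e}$. Together with Eq.~\eqref{eq:first}, this proves Eq.~\eqref{eq:ach}.
\end{proof}

\subsection{Converse bound}

We first show that the encryption is effective against a receiver who holds far fewer than $t$ qubits per cell.

\begin{lemma}
\label{lem:lock}
Consider any joint state of the $\sy C$-registers of $n$ cells with parameters $(L,t)$, their data qubits $\sy D$, and a further system $\sy W$. Apply the encryption step of each cell, and let $\sy Y$ contain the announcements made in that step. Then the resulting state satisfies
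\begin{equation}
H(\sy D|\sy{WY})\geq n-\frac{(2L+1)n+\log|\sy W|}{t}.
\end{equation}
\end{lemma}
\begin{proof}
The expectation of $\theta(u)\theta(v)\overline{\theta(u')\theta(v')}$ is one if $(u,v)$ is a permutation of $(u',v')$, and zero otherwise. Hence
\begin{equation}
M:=\mathbb E_\theta\sum_{x\in G}\proj{\theta,x}^{\ox2}=\frac1q\Big(I+\mathrm{SWAP}-\sum_u\proj{u}^{\ox2}\Big),\qquad 0\leq M\leq\frac2qI.
\end{equation}
Let $\Theta$ collect the bases and $\sy Z$ the outcomes of all $2Ln$ measurements. If $\rho$ is the state of the $\sy C$-registers, the collision probability of $\sy Z$, averaged over $\Theta$, is $\tr[(\rho\ox\rho)M^{\ox2Ln}]\leq(2/q)^{2Ln}$. The Shannon entropy is at least the collision entropy, so Jensen's inequality gives
\begin{equation}
H(\sy Z|\Theta)\geq2Ln(2t-1).
\end{equation}

Let $\sy V$ denote $\sy{DW}$ before the Pauli operators are applied. Since $\sy Z$ is classical, conditioning on $\sy V$ lowers its entropy by at most $\log|\sy V|$. The variable $\sy Z$ is equivalent to the pair $(\sy X,\Delta)$, where $\sy X$ lists the $n$ secrets and $\Delta$ lists the announced sums. The latter takes at most $q^{(2L-1)n}$ values. Therefore
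\begin{equation}
\label{eq:secretentropy}
H(\sy X|\Delta\Theta\sy V)\geq2Ln(2t-1)-\log|\sy V|-2t(2L-1)n=2tn-2Ln-\log|\sy V|.
\end{equation}

For $\mathbf m\in\ZZ_t^n$, let $\sy K_{\mathbf m}$ be the $2n$ bits of $\sy X$ selected by $\mathbf m$. The $t$ shifts of $\mathbf m$ by multiples of $(1,\dots,1)$ select every bit of $\sy X$ exactly once. By subadditivity, the entropies $H(\sy K_{\mathbf m'}|\Delta\Theta\sy V)$ of these shifts $\mathbf m'$ sum to at least $H(\sy X|\Delta\Theta\sy V)$. The indices drawn by the cells are uniform and independent of $\sy Z\Theta\sy V$. Averaging over them and using Eq.~\eqref{eq:secretentropy}, we find that the key $\sy K$ actually used satisfies
\begin{equation}
D\Big(\rho_{\sy{KVY}}\Big\|\frac{I_{\sy K}}{4^n}\ox\rho_{\sy{VY}}\Big)=2n-H(\sy K|\sy{VY})\leq\frac{2Ln+\log|\sy V|}{t}.
\end{equation}
Now apply the Pauli operators labelled by $\sy K$ to $\sy D$, and trace out $\sy K$. The first argument becomes the actual output state, and the second becomes $2^{-n}I_{\sy D}\ox\rho_{\sy{WY}}$. By data processing, $n-H(\sy D|\sy{WY})$ obeys the same bound. The claim follows from $\log|\sy V|=n+\log|\sy W|$.
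\end{proof}

The next statement says that the rate supported by a block is limited by the largest flag that occurs in it.

\begin{proposition}
\label{prop:conv}
Let $n\in\mathbb N$, $z_1,\dots,z_n\in\{0,\dots,a\}$ and $z^*=\max_iz_i$. Then
\begin{equation}
\Ip(\cN_{z_1}\ox\cdots\ox\cN_{z_n})\leq n\Big(z^*+(a-z^*)\frac{\epsilon}{2a}\Big)\leq n\min\Big\{a,\ z^*+\frac\epsilon2\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
Write the output as $\sy{DF}$. Here $\sy D=\sy D_1\cdots\sy D_a$, where $\sy D_j$ consists of the $n$ data qubits at level $j$, and $\sy F$ consists of the announcements and the delivered registers $\sy S$. Let $\sy S'$ denote the discarded registers.

We first show that the environment holds a copy of $\sy F$. Let $\omega$ be the complete record of all random choices and measurement outcomes, let $\nu(\omega)$ be its announced part, and let $K_\omega$ be the corresponding Kraus operator from the input to $\sy{DSS}'$. A Stinespring isometry is
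\begin{equation}
\label{eq:stine}
\sum_\omega K_\omega\ox\ket{\nu(\omega)}\ox\ket\omega_\Omega,\qquad\text{with environment }\sy E=\sy S'\Omega.
\end{equation}
Let $\bar\omega$ be the record obtained by flipping all coins. The coins are fair, so $K_{\bar\omega}$ equals $K_\omega$ followed by the swap of $\sy S$ and $\sy S'$. Let $\sy F'$ be produced from $\sy E$ by measuring $\Omega$, writing down $\nu(\bar\omega)$ and keeping $\sy S'$. Then, for every input, the states on $\sy{DF}$ and on $\sy{DF}'$ coincide.

This has two consequences. First, $I(\sy U:\sy F)=I(\sy U:\sy F')\leq I(\sy U:\sy E)$ for every ensemble, and hence
\begin{equation}
\label{eq:priv}
I(\sy U:\sy{DF})-I(\sy U:\sy E)\leq H(\sy D|\sy F)-H(\sy D|\sy{FU})\leq an-H(\sy D|\sy{FU}).
\end{equation}
Second, Proposition~\ref{prop:facts}(iv) shows that for every input state
\begin{equation}
\label{eq:low}
H(\sy D_1\cdots\sy D_{z^*}|\sy F)\geq0.
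\end{equation}

Now fix an input state and a level $j>z^*$. All cells at levels $j$ and above are off. Perform first the cells at all other levels and the Bell measurements at level $j$, and condition on the complete record of these operations. Let $\sy W=\sy D_1\cdots\sy D_{j-1}\sy S$. Registers are delivered only at levels below $j$, so
\begin{equation}
\log|\sy W|\leq n\Big(j-1+2L\sum_{j'<j}t_{j'}\Big).
\end{equation}
What remains is the encryption step at level $j$. By Lemma~\ref{lem:lock} and Eq.~\eqref{eq:t}, $H(\sy D_j|\sy{WY})\geq n(1-\frac\epsilon{2a})$ for each value of the record. The system $\sy D_1\cdots\sy D_{j-1}\sy F$ can be produced from $\sy{WY}$ and the record. Hence
\begin{equation}
\label{eq:high}
H(\sy D_j|\sy D_1\cdots\sy D_{j-1}\sy F)\geq n\Big(1-\frac\epsilon{2a}\Big).
\end{equation}
The chain rule, with Eqs.~\eqref{eq:low} and~\eqref{eq:high}, gives $H(\sy D|\sy F)\geq n(a-z^*)(1-\frac\epsilon{2a})$ for every input state. The same bound then holds for $H(\sy D|\sy{FU})$, and Eq.~\eqref{eq:priv} completes the proof.
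\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}
\label{thm:main}
Let $a,b\in\mathbb N$, $\epsilon\in(0,1)$ and $e_1\geq\dots\geq e_a\geq e_*>0$. Let $\cN$ be the finite-dimensional channel in Eq.~\eqref{eq:channel} with $L=L(a,\epsilon,e_*)$. Then, for every $j\in[a]$,
\begin{align}
E(\cN,br)&\geq(1-\epsilon)\,\big(\min\{1,j-r\}\big)^{\epsilon}\,e_j&&\text{for }0<r<j,\label{eq:mainlow}\\
E(\cN,br)&\leq e_j&&\text{for }r\geq j-1+\epsilon,\label{eq:mainup}\\
\Esp(\cN,br)&\leq e_j&&\text{for }r\geq j-1+\epsilon,\label{eq:mainsp}\\
\Erc(\cN,br)&=\Esp(\cN,br)&&\text{for }r\geq\epsilon+2e_1/b.\label{eq:maincrit}
\end{align}
Moreover, $Q(\cN)=\Cp(\cN)=ab$, and for every $n\in\mathbb N$,
\begin{equation}
\label{eq:mainunatt}
\tfrac1n\Ip(\cN^{\ox n})\leq ab\,\big(1-2^{-2ne_1-1}\big).
\end{equation}
\end{theorem}
\begin{proof}
In $n$ uses of $\cN$, each level $j'$ contributes $b$ rows of $n$ cells. Within a row, the cells are off independently with probability $2^{-2e_{j'}}$. Put $\xi=\min\{1,j-r\}$, and use the code of Proposition~\ref{prop:ach} on every row at the levels $j'\leq j$. These rows carry at least $nbj(1-\xi/a)\geq nbr$ qubits, and we restrict to a subspace of dimension $\lceil2^{nbr}\rceil$. Since $e_{j'}\geq e_j$, the protocol implements the identity channel except with probability at most $ab(2n+1)2^{-2n(1-\epsilon)\xi^\epsilon e_j}$. Its error is at most the square root of this probability, which proves Eq.~\eqref{eq:mainlow}. The case $j=a$ gives $Q(\cN)\geq ab$.

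For the remaining claims, write $\cN^{\ox n}=\bigoplus_{\mathbf z}p_{\mathbf z}\cM_{\mathbf z}$, where $\cM_{\mathbf z}=\bigotimes_i\cN_{z_i}^{\ox b}$. Let $\mathcal Z_j$ be the set of flag sequences whose entries are all smaller than $j$. By Eq.~\eqref{eq:channel} and Proposition~\ref{prop:conv}, applied to $nb$ factors,
\begin{equation}
\label{eq:bad}
\sum_{\mathbf z\in\mathcal Z_j}p_{\mathbf z}=2^{-2ne_j},\qquad
\Ic(\cM_{\mathbf z})\leq\Ip(\cM_{\mathbf z})\leq nb\Big(j-1+\frac\epsilon2\Big)\quad\text{for }\mathbf z\in\mathcal Z_j.
\end{equation}

Consider an entanglement generation protocol with $\log d\geq nb(j-1+\epsilon)$. Its squared error is $\sum_{\mathbf z}p_{\mathbf z}\varepsilon_{\mathbf z}^2$, where $\varepsilon_{\mathbf z}$ is the error conditioned on $\mathbf z$. Lemma~\ref{lem:test} and data processing give $(1-2\varepsilon_{\mathbf z}^2)\log d\leq\Ic(\cM_{\mathbf z})+1$. For $\mathbf z\in\mathcal Z_j$ and $n\geq4/\epsilon$, this implies $\varepsilon_{\mathbf z}^2\geq\frac{\epsilon}{8a}$. The squared error is thus at least $\frac\epsilon{8a}2^{-2ne_j}$, which proves Eq.~\eqref{eq:mainup}.

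Next, apply Proposition~\ref{prop:facts}(ii) to any output of $\cN^{\ox n}$, and keep only the terms in $\mathcal Z_j$. With $I_\alpha\leq I$ and Eq.~\eqref{eq:bad}, this gives
\begin{equation}
\label{eq:renyi}
s\Big(I^\infty_{\frac1{1+s}}(\cN)-b(j-1+\epsilon)\Big)\leq2e_j\qquad\text{for all }s>0,
\end{equation}
which proves Eq.~\eqref{eq:mainsp}. If $br\geq b\epsilon+2e_1$ and $s\geq1$, the case $j=1$ gives $s(I^\infty_{1/(1+s)}(\cN)-br)\leq2e_1(1-s)\leq0$. Since $\Erc\geq0$, the range $s\geq1$ does not contribute to $\Esp$, and Eq.~\eqref{eq:maincrit} follows.

Finally, $\Ip(\cM_{\mathbf z})\leq nab$ for all $\mathbf z$ by Proposition~\ref{prop:conv}, and $\Ip(\cM_{\mathbf z})\leq nab/2$ for $\mathbf z\in\mathcal Z_1$. Proposition~\ref{prop:facts}(iii) yields Eq.~\eqref{eq:mainunatt}. Hence $ab\leq Q(\cN)\leq\Cp(\cN)\leq ab$.
\end{proof}


\section{Quantum communication}
\label{sec:comm}

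\subsection{The sphere-packing expression}

A single cell already separates the reliability function from $\Esp$ at all rates close to the capacity.

\begin{theorem}
\label{thm:gap}
For every $\epsilon\in(0,\frac14]$ there is a finite-dimensional channel $\cN$ with $Q(\cN)=1$ such that, for all $r\in[3\epsilon,1)$,
\begin{equation}
\label{eq:gap}
\Erc(\cN,r)=\Esp(\cN,r)\leq\frac{\epsilon}{1-\epsilon}\,(1-r)<\epsilon(1-\epsilon)(1-r)^{\epsilon}\leq E(\cN,r)\leq\epsilon.
\end{equation}
In particular, $E(\cN,r)/\Esp(\cN,r)\to\infty$ as $r\uparrow1$, and $E(\cN,\cdot)$ is not convex on any neighbourhood of $r=1$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $a=b=1$ and $e_1=e_*=\epsilon$. This gives the equality and the last two inequalities in Eq.~\eqref{eq:gap}. The function $\Esp(\cN,\cdot)$ is convex, is at most $\epsilon$ at $r=\epsilon$, and vanishes at $r=1$. This gives the first inequality. The strict inequality follows from
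\begin{equation}
(1-r)^{1-\epsilon}\leq1-(1-\epsilon)r\leq1-\tfrac94\epsilon<(1-\epsilon)^2 .
\end{equation}
If $E(\cN,\cdot)$ were convex on a neighbourhood of $1$, it would be Lipschitz near $1$, because it is finite there. Since it vanishes for $r>1$, we would have $E(\cN,r)=O(1-r)$ as $r\uparrow1$, contrary to Eq.~\eqref{eq:gap}.
\end{proof}

\begin{remark}
Every expression of the form $\sup_s\{E_0(s)-sr\}$ is convex in $r$. Hence no choice of $E_0$, whether single-letter or regularized, describes the reliability function of this channel on a neighbourhood of its capacity.
\end{remark}

The Petz--R\'enyi coherent information does give a converse for all channels, at the price of a shift in the rate and a prefactor.

\begin{theorem}
\label{thm:general}
For every finite-dimensional channel $\cN$ and all $0<r'<r$,
\begin{equation}
\label{eq:general}
E(\cN,r)\leq\frac{2r}{r-r'}\,\Esp(\cN,r').
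\end{equation}
Any prefactor that depends only on $r'/r$ and is valid for all channels is at least $\frac r{r-r'}$.
\end{theorem}
\begin{proof}
Let $s>0$ and $\alpha=\frac1{1+s}$, and suppose that $I_\alpha^\infty(\cN)<r$. By Lemma~\ref{lem:test} and data processing, an entanglement generation protocol for $\cN^{\ox n}$ with $d=\lceil2^{nr}\rceil$ and error $\varepsilon$ satisfies
\begin{equation}
2^{-(1-\alpha)nI_\alpha^\infty(\cN)}\leq d^{\alpha-1}+\varepsilon^{2\alpha}d^{1-\alpha}.
\end{equation}
For large $n$, the term $d^{\alpha-1}$ is at most half of the left-hand side. Hence
\begin{equation}
E(\cN,r)\leq\frac s2\big(I_\alpha^\infty(\cN)+r\big)\leq sr .
\end{equation}
It follows that $I^\infty_{1/(1+s)}(\cN)\geq r$ whenever $0<s<E(\cN,r)/r$. For every such $s$ we get $\Esp(\cN,r')\geq\frac s2(r-r')$, which proves Eq.~\eqref{eq:general}.

For the second claim, fix $0<r'<r<1$. The channels of Theorem~\ref{thm:gap} satisfy $\liminf_{\epsilon\to0}E(\cN,r)/\Esp(\cN,r')\geq\frac1{1-r'}$. Now let $r\uparrow1$ with $r'/r$ fixed.
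\end{proof}

\subsection{Capacities that are never attained}

\begin{corollary}
\label{cor:unattained}
There is a finite-dimensional channel $\cN$ such that, for every $n\in\mathbb N$,
\begin{equation}
\tfrac1n\Ic(\cN^{\ox n})\leq\tfrac1n\Ip(\cN^{\ox n})<1=Q(\cN)=\Cp(\cN).
\end{equation}
\end{corollary}
\begin{proof}
This is the last part of Theorem~\ref{thm:main} with $a=b=1$. In particular, it holds for the channels of Theorem~\ref{thm:gap}.
\end{proof}

At each finite blocklength, all side channels are off with positive probability, and this lowers the private information. No other flag sequence can make up for the loss, since none supports more than one qubit per use.

\subsection{Degradable channels and arbitrary shapes}

The capacity of a degradable channel is attained at blocklength one. Its reliability function can nevertheless follow a staircase, because that function is governed by rare flag sequences, for which the channel need not be degradable.

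\begin{theorem}
\label{thm:deg}
For all $a\in\mathbb N$ and $\epsilon\in(0,1)$ there is a number $e_0=e_0(a,\epsilon)$ with the following property. For all $b\in\mathbb N$ and $e_1\geq\dots\geq e_a\geq e_0$, there is a finite-dimensional degradable channel $\cN'$ that satisfies Eqs.~\eqref{eq:mainlow}--\eqref{eq:maincrit} and
\begin{equation}
ab\leq Q(\cN')\leq(a+\epsilon)b .
\end{equation}
\end{theorem}
\begin{proof}
Take $L=L(a,\epsilon,1)$. The input system $\sy A$ of the channels $\cN_z$ then depends only on $a$ and $\epsilon$. Choose $e_0\geq1$ with $2^{-2e_0}\log|\sy A|\leq\epsilon$. Put $p:=2^{-2e_a}=\sum_{z<a}p_z\leq\frac14$, and define
\begin{equation}
\cN':=\Big(\bigoplus_{z<a}p_z\,\cN_z^{\ox b}\Big)\oplus(1-2p)\,\cN_a^{\ox b}\oplus p\,\id_{\sy A}^{\ox b}.
\end{equation}

The channel $\cN_a$ is degradable. Indeed, all its cells are on, so the announcement $\nu(\omega)$ determines the record $\omega$. The environment in Eq.~\eqref{eq:stine} is then a relabelling of $\sy F'$, which has the same state as the part $\sy F$ of the output. A degrading map for $\cN'$ acts as follows. On the flag $a$, it degrades $\cN_a^{\ox b}$. On the identity flag, it draws $z<a$ with probability $p_z/p$ and applies $\widehat\cN_z^{\ox b}$. On a flag $z<a$, it discards the output and writes the identity flag. The complement of the identity channel is the trace, so the result is $\widehat{\cN'}$.

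By applying $\cN_a^{\ox b}$ on the identity flag, Bob turns $\cN'$ into the channel $\cN$ of Theorem~\ref{thm:main}. This gives Eq.~\eqref{eq:mainlow} and $Q(\cN')\geq ab$. The proofs of Eqs.~\eqref{eq:mainup}--\eqref{eq:maincrit} use only Eq.~\eqref{eq:bad}, which is unchanged. Finally, by degradability and Propositions~\ref{prop:facts}(iii) and~\ref{prop:conv},
\begin{equation}
Q(\cN')=\Ic(\cN')\leq\Ip(\cN')\leq(1-p)ab+pb\log|\sy A|\leq(a+\epsilon)b .
\end{equation}
This completes the proof.
\end{proof}

\begin{corollary}
For every $\epsilon\in(0,\frac14)$ there are a finite-dimensional degradable channel $\cN'$ and a rate $R>\Rc(\cN')$ with $(1-2\epsilon)Q(\cN')\leq R<Q(\cN')$ such that
\begin{equation}
E(\cN',R)\geq\frac1{4\epsilon}\,\Esp(\cN',R)>0 .
\end{equation}
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:deg}, take $a=1$, $e_1=e_0$ and $b\geq e_0/\epsilon$, and put $R=(1-\epsilon)b$. Then $R$ lies in the stated range, and $\Rc(\cN')\leq3\epsilon b<R$. The convex function $\Esp(\cN',\cdot)$ is at most $e_0$ at $\epsilon b$ and vanishes at $(1+\epsilon)b$. Hence $\Esp(\cN',R)\leq2\epsilon e_0$. On the other hand, $E(\cN',R)\geq(1-\epsilon)\epsilon^\epsilon e_0\geq e_0/2$, since $\epsilon^\epsilon>\frac23$.
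\end{proof}

Refining the staircase shows that monotonicity is the only restriction on the limiting shape of a reliability function.

\begin{theorem}
\label{thm:shape}
Let $f:(0,1)\to[0,\infty]$ be non-increasing. There are finite-dimensional channels $\cN^{(a)}$ and numbers $\Lambda_a>0$ such that $\Rc(\cN^{(a)})/Q(\cN^{(a)})\to0$ and
\begin{equation}
\lim_{a\to\infty}\frac1{\Lambda_a}E\big(\cN^{(a)},\lambda Q(\cN^{(a)})\big)=f(\lambda)
\end{equation}
at every continuity point $\lambda$ of $f$. One can arrange either that $\Lambda_a=1$ for all $a$, or that all $\cN^{(a)}$ are degradable.
\end{theorem}
\begin{proof}
For $a\geq2$ put $\epsilon=1/a$. In the first case let $\Lambda_a=1$ and use Theorem~\ref{thm:main}. In the second case let $\Lambda_a=a\,e_0(a,\epsilon)$ and use Theorem~\ref{thm:deg}. In both cases choose
\begin{equation}
e_j=\Lambda_a\Big(\min\Big\{a,f\Big(\frac j{a+1}\Big)\Big\}+\frac1a\Big),\qquad b=\lceil a\Lambda_a\rceil .
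\end{equation}
Then $e_1\leq2b$, so Eq.~\eqref{eq:maincrit} gives $\Rc(\cN^{(a)})\leq5b\leq\frac5aQ(\cN^{(a)})$.

Write $\lambda Q(\cN^{(a)})=br$, so that $\lambda a\leq r\leq\lambda a+\epsilon$, and put $j=\lfloor r\rfloor$. For large $a$ we have $1\leq j\leq a-2$. Eqs.~\eqref{eq:mainlow} and~\eqref{eq:mainup} give
\begin{equation}
(1-\epsilon)e_{j+2}\leq E(\cN^{(a)},br)\leq e_j .
\end{equation}
Since $j/a\to\lambda$, both bounds divided by $\Lambda_a$ converge to $f(\lambda)$.
\end{proof}


\section{Entanglement distillation}
\label{sec:distill}

For a state $\rho_{\sy{RB}}$, let $E^\to(\rho,r)$ be the purified-distance error exponent for distilling a maximally entangled state of dimension $\lceil2^{nr}\rceil$ from $\rho^{\ox n}$ by one-way LOCC from $\sy R$ to $\sy B$. Ref.~\cite{BCY26} proves the analogue of Eq.~\eqref{eq:introrc} for this task, with $I^\infty_\alpha(\cN)$ replaced by
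\begin{equation}
I_\alpha^\to(\rho):=\lim_{n\to\infty}\frac1n\sup_{\mathscr L}I_\alpha(\sy R'\rangle\sy B')_{\mathscr L(\rho^{\ox n})},
\end{equation}
where $\mathscr L$ ranges over one-way LOCC channels with outputs $\sy R'$ and $\sy B'$. Our examples carry over to this setting, because the channels can be simulated by teleportation~\cite{BDSW96}.

\begin{theorem}
\label{thm:distill}
Let $\cN$ be a channel of the form in Eq.~\eqref{eq:channel}, and let $\rho_{\sy{RB}}=\cN(\Phi)$ be its Choi state. Then $E^\to(\rho,r)$ equals the entanglement generation exponent $E(\cN,r)$ for all $r>0$, and $I^\to_\alpha(\rho)=I_\alpha^\infty(\cN)$ for all $\alpha\in(0,1)$. In particular, the gap in Eq.~\eqref{eq:gap} also occurs for one-way entanglement distillation.
\end{theorem}
\begin{proof}
We first check that Bob can undo, at the output of $\cN$, any known Pauli operator applied at its input. On a $\sy C$-register,
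\begin{equation}
Z^yX^v\ket{\theta,x}=(-1)^{x\cdot v}\ket{\theta',x},\qquad\theta'(u)=(-1)^{y\cdot u}\theta(u+v).
\end{equation}
The map $\theta\mapsto\theta'$ is a bijection that does not depend on $x$, so Bob only has to relabel the announced basis. Pauli operators permute the Bell basis and the Hadamard basis up to phases, so he can relabel the outcomes of these measurements too. On a delivered register he applies the inverse operator, and on a discarded register nothing is needed. On a data qubit, the Pauli operator commutes with the encryption up to a sign, and he again applies the inverse.

Alice can therefore teleport any input through $\rho^{\ox n}$, and Bob can correct the output. This realizes $\cN^{\ox n}$ by one-way LOCC, so $E^\to(\rho,r)\geq E(\cN,r)$ and $I^\to_\alpha(\rho)\geq I^\infty_\alpha(\cN)$.

Conversely, take any one-way LOCC channel $\mathscr L$. We may assume that each outcome $i$ of Alice's instrument has a single Kraus operator. Her instrument commutes with $\cN^{\ox n}$. Before Bob acts, the state is thus $\bigoplus_iq_i\,\cN^{\ox n}(\Psi_i)$, with probabilities $q_i$, pure states $\Psi_i$, and the flag $i$ held by Bob. By Proposition~\ref{prop:facts}(i) and (ii), the output of $\mathscr L$ has $I_\alpha(\sy R'\rangle\sy B')\leq\Ic_\alpha(\cN^{\ox n})$. If $\mathscr L$ is a distillation protocol, then one of the $\Psi_i$, with Bob's corresponding decoder, generates entanglement with no larger error. This proves the reverse inequalities.
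\end{proof}


\section{Conclusion and Discussion}
\label{sec:concl}

The regularized Petz--R\'enyi coherent information does not give the reliability function of quantum communication or of one-way entanglement distillation in general, even at rates arbitrarily close to the capacity. The obstruction is not specific to the Petz divergence. Reliability functions can approximate any non-increasing shape above the critical rate, so they are not Legendre transforms in general. The same construction shows that the regularized formulas for the quantum and private capacities of a finite-dimensional channel need not be attained.

Our channels are built for the purpose, and their dimensions are very large. We do not know whether similar effects occur for qubit channels or for standard noise models. For degradable channels, the rate at which we exhibit a violation can be any fraction of the capacity close to one, but the channel depends on that fraction. We have not excluded that each fixed degradable channel has an interval below its capacity on which Eq.~\eqref{eq:introrc} is tight.

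Three further questions remain. Theorem~\ref{thm:gap} shows that the exponent can decay more slowly than a prescribed small power of $Q-r$, but it does not decide whether the exponent can have a finite positive limit as $r\uparrow Q$. The prefactor in Theorem~\ref{thm:general} is determined only within a factor of two. Finally, our converse relies on communication being one-way, so the tightness of the bound of~\cite{BCY26} for two-way distillation is not settled here.


\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[Quantum Gilbert--Varshamov bound~\cite{CS96,CRSS97}]
\label{lem:gv}
Let $\delta\in(0,\frac12)$ and $0\leq R<1-2h(\delta)$. For all sufficiently large $n$, there is a quantum code on $n$ qubits with at least $Rn$ logical qubits and distance at least $\delta n$. Such a code corrects arbitrary errors on any known set of fewer than $\delta n$ qubits.
\end{lemma}

\begin{lemma}[Bounded differences~\cite{McDiarmid89}]
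\label{lem:mcd}
Let $Y$ be a function of $w$ independent random variables that changes by at most $2$ when one variable is changed. Then $\Pr(Y\leq\mathbb EY-\tau)\leq\exp(-\tau^2/(2w))$ for all $\tau>0$.
\end{lemma}

\begin{lemma}
\label{lem:test}
Let $\sigma_{\sy{RM}}$ be a state with $|\sy R|=|\sy M|=d\geq2$ and $\tr\sigma\Phi=1-\varepsilon^2$. Then, for $\alpha\in(0,1)$,
\begin{equation}
I(\sy R\rangle\sy M)_\sigma\geq(1-2\varepsilon^2)\log d-1,\qquad
2^{-(1-\alpha)I_\alpha(\sy R\rangle\sy M)_\sigma}\leq d^{\alpha-1}+\varepsilon^{2\alpha}d^{1-\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
The measurement $\{\Phi,I-\Phi\}$ maps $\sigma$ to $(1-\varepsilon^2,\varepsilon^2)$. For every state $\tau_{\sy M}$, it maps $I_{\sy R}\ox\tau_{\sy M}$ to $(\frac1d,d-\frac1d)$. Both bounds follow from data processing, using $d-\frac1d\leq d$ and $h(\varepsilon^2)\leq1$.
\end{proof}

The last lemma uses the arcs and stopping sets defined in Section~\ref{sec:main}. The length of a cyclic interval is its number of elements.

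\begin{lemma}
\label{lem:maps}
Let $\eta,\kappa,\delta_0\in(0,1)$ with $\delta_0^\kappa\leq48^{-2}$. There is an integer $L$ such that, for all sufficiently large $n$, there are maps $\pi_1,\dots,\pi_L:\ZZ_n\to\ZZ_n$ with the following property. If $O\subseteq\ZZ_n$ satisfies $|O|\geq\eta n$ and has a stopping set of size $w\geq1$, then
\begin{enumerate}[(i)]
\item $w<\delta_0n$, and
\item some family of at most $w/2$ arcs of $O$ has total length greater than $(w/n)^\kappa n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\mu=\frac12\eta\delta_0\exp(-3/\eta)$ and take $L\geq\max\{4/\mu^2,8/\kappa\}$. Choose all values $\pi_k(i)$ independently and uniformly.

\textbf{Large sets.} Fix $O$ with $|O|\geq\eta n$, a set $\Gamma$ of size $w\geq\delta_0n$, and $k\in[L]$. Let $Y$ be the number of arcs $J$ such that exactly one $i\in\Gamma$ has $\pi_k(i)\in J$. There are at least $\eta n$ arcs and their lengths sum to $n$, so at least $\eta n/2$ of them have length at most $2/\eta$. An arc of length $\ell\in[1,2/\eta]$ is counted with probability
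\begin{equation}
w\,\frac\ell n\Big(1-\frac\ell n\Big)^{w-1}\geq\delta_0\Big(1-\frac2{\eta n}\Big)^n\geq\delta_0\exp(-3/\eta)
\end{equation}
for large $n$. Hence $\mathbb EY\geq\mu n$. Changing one value $\pi_k(i)$ changes $Y$ by at most $2$, so Lemma~\ref{lem:mcd} gives $\Pr(Y=0)\leq\exp(-\mu^2n/2)$. The $L$ maps are independent, so $\Gamma$ is a stopping set for $O$ with probability at most $\exp(-2n)$. There are at most $4^n$ pairs $(O,\Gamma)$. Thus (i) fails with probability at most $4^n\exp(-2n)$, which tends to zero.

\textbf{Small sets.} Fix $\Gamma$ of size $w$ with $1\leq w<\delta_0n$, and put $\gamma=(w/n)^\kappa\leq48^{-2}$. Say that $\pi_k$ \emph{clusters} $\Gamma$ if $\pi_k(\Gamma)$ can be covered by at most $w/2$ disjoint cyclic intervals of total length at most $\gamma n$. This notion does not refer to $O$.

Suppose that such a cover exists. After dropping and shortening intervals, we may assume that each interval starts at a point $\pi_k(i)$ with $i\in\Gamma$. Select one such $i$ for each interval and call it the leader of that interval. Round each length up to a positive integer multiple of $\gamma n/w$. The multipliers sum to at most $w+w/2$. There are at most $2^w$ possible sets of leaders. There are at most $2^{3w/2}$ possible sequences of multipliers, since such a sequence is determined by its set of partial sums.

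Fix the leaders and the multipliers, and condition on the images of the leaders. Each of the remaining elements of $\Gamma$, of which there are at least $w/2$, must then be mapped into a fixed set of at most $\frac32\gamma n$ points. Therefore
\begin{equation}
\Pr(\pi_k\text{ clusters }\Gamma)\leq2^{5w/2}\Big(\frac{3\gamma}2\Big)^{w/2}=(48\gamma)^{w/2}\leq\gamma^{w/4}.
\end{equation}
All $L$ maps cluster $\Gamma$ with probability at most $\gamma^{Lw/4}\leq(w/n)^{2w}$. Since $\binom nw\leq(3n/w)^w$ and $\delta_0\leq48^{-2}$, the probability that this happens for some small $\Gamma$ is at most
\begin{equation}
\sum_{1\leq w<\delta_0n}\Big(\frac{3w}n\Big)^w\leq\sum_{w\geq1}(3\delta_0)^w<\frac12 .
\end{equation}

For large $n$, we can thus fix maps such that (i) holds and no non-empty set of size less than $\delta_0n$ is clustered by all of them. Let $\Gamma$ be a stopping set of size $w\geq1$ for some $O$ with $|O|\geq\eta n$. By (i), there is a $k$ such that $\pi_k$ does not cluster $\Gamma$. Every arc that meets $\pi_k(\Gamma)$ receives at least two elements of $\Gamma$, so there are at most $w/2$ such arcs. They cover $\pi_k(\Gamma)$, so their total length exceeds $(w/n)^\kappa n$. This proves (ii).
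\end{proof}


\begin{thebibliography}{99}

\bibitem{SGB67} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, Lower bounds to error probability for coding on discrete memoryless channels.~I, Inf. Control \textbf{10}, 65 (1967).

\bibitem{Dalai13} M.~Dalai, Lower bounds on the probability of error for classical and classical-quantum channels, IEEE Trans. Inf. Theory \textbf{59}, 8027 (2013).

\bibitem{Renes25} J.~M. Renes, Tight lower bound on the error exponent of classical-quantum channels, IEEE Trans. Inf. Theory \textbf{71}, 530 (2025).

\bibitem{LiYang25} K.~Li and D.~Yang, Reliability function of classical-quantum channels, Phys. Rev. Lett. \textbf{134}, 010802 (2025).

\bibitem{BCY26} M.~Berta, H.-C. Cheng, and Y.~Yao, Tight any-shot quantum decoupling, arXiv:2602.17430 (2026).

\bibitem{Hamada02} M.~Hamada, Exponential lower bound on the highest fidelity achievable by quantum error-correcting codes, Phys. Rev. A \textbf{65}, 052305 (2002).

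\bibitem{Barg02} A.~Barg, A low-rate bound on the reliability of a quantum discrete memoryless channel, IEEE Trans. Inf. Theory \textbf{48}, 3096 (2002).

\bibitem{Cheng26} H.-C. Cheng, Quantum communication: a discrimination approach, arXiv:2610.40358 (2026).

\bibitem{MaoFang26} H.~Mao and K.~Fang, Reliability of quantum communication over erasure channels, arXiv:2611.24054 (2026).

\bibitem{Cubitt15} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia, and S.~Strelchuk, Unbounded number of channel uses may be required to detect quantum capacity, Nat. Commun. \textbf{6}, 6739 (2015).

\bibitem{ES15} D.~Elkouss and S.~Strelchuk, Superadditivity of private information for any number of uses of the channel, Phys. Rev. Lett. \textbf{115}, 040501 (2015).

\bibitem{Iyer26} S.~Iyer, S.~Ghosal, R.~G. Ahmed, A.~Meiburg, and G.~Smith, Symmetric-side channels, Fisher informations and dimensionality, arXiv:2612.21041 (2026).

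\bibitem{XuFang26} Y.~Xu and K.~Fang, Finite attainment and efficient computation of regularized quantum channel relative entropy, arXiv:2611.02425 (2026).

\bibitem{BDSS06} C.~H. Bennett, I.~Devetak, P.~W. Shor, and J.~A. Smolin, Inequalities and separations among assisted capacities of quantum channels, Phys. Rev. Lett. \textbf{96}, 150502 (2006).

\bibitem{SS09} G.~Smith and J.~A. Smolin, Extensive nonadditivity of privacy, Phys. Rev. Lett. \textbf{103}, 120503 (2009).

\bibitem{SSW08} G.~Smith, J.~A. Smolin, and A.~Winter, The quantum capacity with symmetric side channels, IEEE Trans. Inf. Theory \textbf{54}, 4208 (2008).

\bibitem{SY08} G.~Smith and J.~Yard, Quantum communication with zero-capacity channels, Science \textbf{321}, 1812 (2008).

\bibitem{BW07} M.~A. Ballester and S.~Wehner, Entropic uncertainty relations and locking: tight bounds for mutually unbiased bases, Phys. Rev. A \textbf{75}, 022319 (2007).

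\bibitem{Nayak99} A.~Nayak, Optimal lower bounds for quantum automata and random access codes, in \emph{Proc. 40th IEEE Symposium on Foundations of Computer Science} (1999), p.~369.

\bibitem{HBB99} M.~Hillery, V.~Bu\v{z}ek, and A.~Berthiaume, Quantum secret sharing, Phys. Rev. A \textbf{59}, 1829 (1999).

\bibitem{BVK98} S.~Bose, V.~Vedral, and P.~L. Knight, Multiparticle generalization of entanglement swapping, Phys. Rev. A \textbf{57}, 822 (1998).

\bibitem{BFSS13} H.~Buhrman, S.~Fehr, C.~Schaffner, and F.~Speelman, The garden-hose model, in \emph{Proc. 4th Conference on Innovations in Theoretical Computer Science} (2013), p.~145.

\bibitem{DJM98} D.~Divsalar, H.~Jin, and R.~J. McEliece, Coding theorems for ``turbo-like'' codes, in \emph{Proc. 36th Allerton Conference on Communication, Control, and Computing} (1998), p.~201.

\bibitem{Luby01} M.~G. Luby, M.~Mitzenmacher, M.~A. Shokrollahi, and D.~A. Spielman, Efficient erasure correcting codes, IEEE Trans. Inf. Theory \textbf{47}, 569 (2001).

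\bibitem{Di02} C.~Di, D.~Proietti, I.~E. Telatar, T.~J. Richardson, and R.~L. Urbanke, Finite-length analysis of low-density parity-check codes on the binary erasure channel, IEEE Trans. Inf. Theory \textbf{48}, 1570 (2002).

\bibitem{Petz86} D.~Petz, Quasi-entropies for finite quantum systems, Rep. Math. Phys. \textbf{23}, 57 (1986).

\bibitem{Devetak05} I.~Devetak, The private classical capacity and quantum capacity of a quantum channel, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).

\bibitem{CWY04} N.~Cai, A.~Winter, and R.~W. Yeung, Quantum privacy and quantum wiretap channels, Probl. Inf. Transm. \textbf{40}, 318 (2004).

\bibitem{DS05} I.~Devetak and P.~W. Shor, The capacity of a quantum channel for simultaneous transmission of classical and quantum information, Commun. Math. Phys. \textbf{256}, 287 (2005).

\bibitem{SW13} N.~Sharma and N.~A. Warsi, Fundamental bound on the reliability of quantum information transmission, Phys. Rev. Lett. \textbf{110}, 080501 (2013).

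\bibitem{LR73} E.~H. Lieb and M.~B. Ruskai, Proof of the strong subadditivity of quantum-mechanical entropy, J. Math. Phys. \textbf{14}, 1938 (1973).

\bibitem{BDSW96} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters, Mixed-state entanglement and quantum error correction, Phys. Rev. A \textbf{54}, 3824 (1996).

\bibitem{CS96} A.~R. Calderbank and P.~W. Shor, Good quantum error-correcting codes exist, Phys. Rev. A \textbf{54}, 1098 (1996).

\bibitem{CRSS97} A.~R. Calderbank, E.~M. Rains, P.~W. Shor, and N.~J.~A. Sloane, Quantum error correction and orthogonal geometry, Phys. Rev. Lett. \textbf{78}, 405 (1997).

\bibitem{McDiarmid89} C.~McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, London Math. Soc. Lecture Note Ser. \textbf{141} (Cambridge University Press, 1989), p.~148.

\end{thebibliography}

\end{document}
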